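# Loyal Miners vs. Switching Miners: The Exact First-Order Limit of Difficulty Adjustment under a Brownian Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two proof-of-work coins share mining hardware, some miners move between them as prices and difficulties change. Kwon, Kim, Shin and Kim argued that enough automatic switching drives the loyal miners out of the cheaper coin, whatever its difficulty rule. This paper determines how much protection a difficulty rule can give.

We use a first-order model in which the log price is a Brownian motion with volatility $\sigma$ per target block interval, and the rule sees only its own coin's block times. The *loyalty gap* is the fraction of the coin's rewards that switching miners gain by timing. Suppose that the loyal power is positive but below the break-even level, and that the switching miners can lift the total above that level. We prove that the minimax long-run gap is exactly $\sigma$ if the difficulty may change in real time. It is exactly $\sigma\sqrt{V_m/m}$ if the difficulty changes every $m$ blocks, where $V_m$ is the largest variance that the miners can give to the duration of $m$ blocks while keeping its mean on target. We find $V_1$ in closed form. Suitably tuned exponential adjustment, the type of rule that Bitcoin Cash now uses, attains the optimum in every case. The lower bound of $\sigma$ holds however small the switching power is.

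We also study myopic automatic miners who pay a cost $c$ for automation. A real-time rule preserves about a fraction $1-\sigma/c$ or more of the break-even power as loyal power in every equilibrium. If $c\le\sigma/17$, no rule that respects the issuance schedule retains any voluntary loyal miner.

## I. Introduction

Bitcoin (BTC) and Bitcoin Cash (BCH) can be mined with the same devices. A miner can therefore work on BCH while it pays better and leave its difficult blocks to others. Kwon et al. [1] modeled this behavior as a game and found two kinds of equilibrium. In one, the coins coexist. In the other, only a committed faction stays loyal to the cheaper coin. They argued that the second outcome is reached once a fraction $k$ of all mining power switches automatically, where $k$ is the price ratio. They also argued that the cheaper coin cannot escape by changing only its difficulty rule.

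Their payoffs are computed at a fixed price and without random block times. Yet automatic miners are distinguished by their reaction to the price, which the protocol cannot see. We ask what this information is worth against the best possible rule.

**Game model and analysis.** We add a Brownian log price and random block arrivals to the setting of [1], and keep first-order terms. Let $\ell$ be the loyal power and $L$ the loyal plus switching power, both in units of the break-even power, with $0<\ell<1<L$. Put
$$\theta=\Big(\frac1\ell-1\Big)\Big(1-\frac1L\Big).$$
Among rules that read only block times, the smallest long-run loyalty gap that can be guaranteed against all switching strategies is as follows.

| The difficulty changes | Minimax loyalty gap |
|---|---|
| in real time | $\sigma$ |
| after every block | $\sigma\sqrt{1+2\theta+\frac{2(L-1)}{L^2}\ln\frac{L-\ell}{\ell(L-1)}}$ |
| after every $m$ blocks | $\sigma\sqrt{V_m/m}=\sigma\big(\sqrt{m\theta}+O(1/\ell)\big)$ |

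Thus the gap has no positive threshold in the switching power. Moreover, for fixed $L$, the guarantee of every rule that waits for a block deteriorates like $\ell^{-1/2}$ as loyal miners leave. The guarantee of a real-time rule need not deteriorate at all.

**Automatic mining.** The worst-case strategy is coordinated. We therefore also prove lower bounds for the myopic automatic miners of [1], and study equilibria when automation has a cost.

Within this model, our contributions are the following.

1. We construct switching strategies that force the gaps in the table, up to any $\varepsilon>0$, against all rules of a class at once. In the real-time case, the block times remain exactly Poisson.
2. We prove that exponential adjustment matches these lower bounds, and we find its optimal half-life.
3. We determine, within a factor of about 17, the automation cost below which no rule that respects the issuance schedule can retain voluntary loyal miners.

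## II. Preliminary

### A. Difficulty adjustment

We measure time in target block intervals. Power $x$ at difficulty $D$ finds blocks at rate $x/D$. BTC changes its difficulty every 2016 blocks.

Since November 2020, BCH has used ASERT [2], [4]. After each block, this rule sets the log difficulty proportional to the chain's lead over its schedule. A lead of two days doubles the difficulty, and this lead is called the *half-life*. A *real-time* rule [3], [5] also lets the difficulty change while a block is being sought.

### B. Switching miners

A *loyal* miner always mines the cheaper coin. A *switching* miner may change coins at any moment. An *automatic* miner [1] is a switching miner who always chooses the coin that currently pays more.

## III. Related work

The closest work is [1]. Meshkov et al. [6] introduced coin hopping. Grunspan and Pérez-Marco [7] and Doger and Ulukus [8] computed the profit of particular alternating strategies. Spiegelman et al. [9] and Bissias et al. [10] studied convergence of the allocation of power, and [10] simulated a random-walk price. The papers [11]–[13] analyze the stability of specific rules when mining power responds to rewards.

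Exponential adjustment is due to Lundeberg [2] and, independently, Ilie et al. [3]. The latter support it by a smoothing argument and simulations, and choose its time constant heuristically. We know of no earlier determination of the minimax switching gain over all rules under a moving price.

Our proofs borrow from the theory of insider trading. In Kyle's model [14], [15], an insider hides in Gaussian noise and earns the product of the standard deviations of the asset value and the noise. Our real-time value is the analogue of that formula, and our quadratic potential comes from that theory. Central-limit couplings appear in the games of De Meyer and Moussa Saley [16], and conditioned point processes in Çetin and Xing [17].

Mining differs in two respects. The miners can move the block rate only within a bounded, possibly tiny, interval. We handle this with the Laplace mechanism of differential privacy [18]. Also, against rules that wait for blocks, the miners can choose the noise in which they hide. This is the source of $V_m$.

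## IV. Model

### A. Notation and assumptions

There are two coins, $coin_A$ and $coin_B$, and the total mining power is 1. The initial price ratio is $k\in(0,1]$. At the coexistence equilibrium of [1], $coin_A$ has difficulty $1/(1+k)$, and the break-even difficulty of $coin_B$ is $K=k/(1+k)\le 1/2$.

Write the price ratio at time $t$ as $ke^{X_t}$ and the difficulty of $coin_B$ as $Ke^{y_t}$. A hash on $coin_B$ then earns $e^{R_t}$ times as much as a hash on $coin_A$, where
$$R_t=X_t-y_t .$$
Let $r_{\mathcal B}$ be the loyal power and $r_{\mathcal F}$ the switching power. The power on $coin_B$ is $K\lambda_t$, where
$$\lambda_t\in[\ell,L],\qquad \ell=r_{\mathcal B}/K,\qquad L=(r_{\mathcal B}+r_{\mathcal F})/K .$$
Let $N_t$ count the blocks of $coin_B$, and let $S_n$ be the time of block $n$, with $S_0=0$.

**Assumption 1 (price).** $X$ is a Brownian motion from 0 with variance $\sigma^2>0$ per unit time. The difficulty of $coin_A$ is constant.

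**Assumption 2 (first order).** The relative revenue $e^{R_t}$ is replaced by $1+R_t$, and the block rate $\lambda_te^{-y_t}$ by $\lambda_t$.

**Assumption 3 (rules).** A *rule* computes $y_t$ from $t$, the block times before $t$, and an optional independent random seed. Timestamps are truthful and the block reward is fixed. We require $\mathbb E\int|y_t|\,dt<\infty$ over each horizon considered.

A *strategy* is any process $\lambda_t\in[\ell,L]$ that is predictable from the full history, including the price and private randomness. Blocks are generated at this intensity by thinning a Poisson random measure independent of $X$.

**Definition IV.1.** Class 0 contains all rules, including real-time ones. For $m\ge1$, class $m$ contains the rules that are constant on each *period* $(S_{jm},S_{(j+1)m}]$. The *exponential rule* with gain $g>0$ is
$$y_t=g\,(N_{t-}-t)\quad\text{in class }0,\qquad y_t=g\,(jm-S_{jm})\ \text{ on }(S_{jm},S_{(j+1)m}]\quad\text{in class }m.$$

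The class-0 exponential rule is that of [3], and the class-1 rule is ASERT. The half-life is $(\ln2)/g$.

Assumption 2 describes horizons over which the price and the difficulty move by small percentages. Thus long-run limits should be read as $\sigma\to0$ first and the horizon growing afterwards. All theorems below are exact statements about this first-order model.

### B. Payoff function

For a horizon $H$, define
$$\Delta(H)=\mathbb E\int_0^H(\lambda_t-1)R_t\,dt .$$

**Definition IV.2.** The *loyalty gap* over $n$ blocks is
$$\Gamma_n=\frac{\Delta(S_n)}{n}=\frac1n\,\mathbb E\Big[\sum_{i=1}^nR_{S_i}-\int_0^{S_n}R_t\,dt\Big].\tag{1}$$
For rules of class $m\ge1$, $n$ ranges over the multiples of $m$.

When $\mathbb ES_n=n$, the gap is the payoff of the average hash spent on $coin_B$ minus that of a loyal hash.

It is also a share of the coin's rewards. Compared with staying on $coin_A$, the switching miners gain
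$$K\,\mathbb E\int_0^{S_n}(\lambda_t-\ell)R_t\,dt=Kn\Gamma_n+K(1-\ell)\,\mathbb E\int_0^{S_n}R_t\,dt,$$
and $n$ blocks are worth $Kn$. So either loyal miners earn less than $coin_A$ miners, or the switching miners gain at least a fraction $\Gamma_n$ of all $coin_B$ rewards.

## V. Game analysis

Throughout this section, Assumptions 1–3 hold and $0<\ell<1<L$.

### A. Value of the game

A *period law* is the law of $(S_1,\dots,S_m)$ under some intensity in $[\ell,L]$. Define
$$V_m=\sup\{\operatorname{Var}S_m:\ \text{period laws with }\mathbb ES_m=m\},\qquad \gamma_m=\sqrt{V_m/m},\qquad\gamma_0=1 .$$
The Poisson process shows that $\gamma_m\ge1$.

**Theorem V.1.** *Let $m\ge0$. Under the class-$m$ exponential rule with gain $g$, every strategy satisfies*
$$\Gamma_n\le\frac{\sigma^2}{2g}+\frac{g\gamma_m^2}{2}+\frac Cn,$$
*where $C$ does not depend on $n$ or on the strategy.*

**Theorem V.2.** *Let $m\ge0$ and $\varepsilon>0$. There is a single strategy, with $\mathbb ES_n=n$, such that every rule of class $m$ has*
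$$\lim_{n\to\infty}\Gamma_n\ge\sigma\gamma_m-\varepsilon .$$
*For $m=0$, the blocks under this strategy form a Poisson process of rate 1.*

The proofs are in Appendices A and B. Minimizing the first bound over $g$ gives the main result.

**Corollary V.3.** *For every $m\ge0$,*
$$\inf_{\text{rules of class }m}\ \limsup_{n\to\infty}\ \sup_{\text{strategies}}\ \Gamma_n=\sigma\gamma_m .$$
*The exponential rule with $g=\sigma/\gamma_m$ attains the infimum.*

**Illustration of the strategy.** The miners divide the chain into long batches. If the price rose during one batch, they steer the next batch to finish early. If it fell, they steer the batch to finish late. The steering is calibrated so that, to an observer of block times alone, the periods are independent and have the correct mean. The rule's choices then have no effect on the gap.

The miners do not aim for an exact finishing time. They condition on the finishing time plus Laplace noise. No single block matters much under this conditioning, so very little power is needed to steer. Over a long batch the added noise is negligible, and the finishing time is almost perfectly anticorrelated with the price move.

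### B. Dependence on loyal power

**Theorem V.4.** *With $\theta=(1/\ell-1)(1-1/L)$,*
$$\gamma_1^2=1+2\theta+\frac{2(L-1)}{L^2}\ln\frac{L-\ell}{\ell(L-1)},$$
*and for every $m\ge1$,*
$$\sqrt{m\theta}\ \le\ \gamma_m\ \le\ \sqrt{m\theta}+\frac1\ell+\frac1L .$$

The proof is in Appendix C. Near coexistence, where $\ell$ and $L$ tend to 1, we have $\gamma_1\to1$. Adjusting after every block is then almost as good as adjusting in real time. With abundant switching power, $\gamma_1\to\sqrt{2/\ell-1}$ as $L\to\infty$, which is large when loyal miners are scarce.

## VI. Application to the Bitcoin system

Take $k=0.05$, as in [1], so that $K=1/21$. The table gives the minimax gap in multiples of $\sigma$.

| State | $(\ell,L)$ | Real time | $m=1$ | $m=2016$ |
|---|---|---|---|---|
| Near coexistence | $(0.9,\,1.1)$ | 1 | 1.07 | 4.5–6.6 |
| $r_{\mathcal B}=K/2,\ r_{\mathcal F}=k$ | $(0.5,\,1.55)$ | 1 | 1.52 | 26.7–29.4 |
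| Few loyal miners, all others switch | $(0.1,\,21)$ | 1 | 4.28 | 131–142 |

For illustration, suppose that the price ratio has a daily volatility of 4%. With 144 blocks per day, $\sigma=1/300$. In the second row, the best guarantees are then about 0.33%, 0.51% and 9–10%. The largest entries strain the first-order approximation.

For $m=1$, the optimal half-life is $\gamma_1(\ln2)/\sigma$ blocks. In the three rows this is about 1.5, 2.2 and 6.2 days. In the first two rows, the guarantee of Theorem V.1 for BCH's two-day half-life is within a factor 1.04 of the optimum over all per-block rules.

## VII. Broader implications

We now restrict the switching miners to automatic mining, so that $\lambda_t=L$ if $R_t>0$ and $\lambda_t=\ell$ otherwise. Assumptions 1–3 remain in force. Over a time horizon $T$, the payoffs per unit of power of $coin_A$-only, loyal and automatic mining are
$$U_{\mathcal A}=1,\qquad U_{\mathcal B}=1+\frac1T\,\mathbb E\int_0^TR_t\,dt,\qquad U_{\mathcal F}=1+\frac1T\,\mathbb E\int_0^TR_t^+\,dt .$$
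Since $(\lambda-1)R=(1-\ell)R^-+(L-1)R^+$, we have
$$\Delta(T)/T=(1-\ell)(U_{\mathcal F}-U_{\mathcal B})+(L-1)(U_{\mathcal F}-U_{\mathcal A}).\tag{2}$$

### A. The advantage of automatic mining

The factors $\sqrt m$ and $\ell^{-1/2}$ each appear even without coordination.

**Theorem VII.1.** *Let $0<\ell<1<L$ and $q=(L-1)/(L-\ell)$. If a rule of class $m$ has $\mathbb EN_T/T\to1$ under automatic mining, then*
$$\liminf_{T\to\infty}\,(U_{\mathcal F}-U_{\mathcal B})\ge0.35\,q^{5/2}\,\sigma\sqrt{\max(m,1)} .$$
*If $m\ge1$, the limit inferior is also at least $q\sigma/\sqrt{2\ell}$.*

*The real-time exponential rule with $g=\sigma$ has $\mathbb EN_T/T\to1$ and $\limsup_{T\to\infty}(U_{\mathcal F}-U_{\mathcal B})\le\sigma/(1-\ell)$.*

### B. Coexistence or downfall

As in [1], a faction of power $c_{\rm stick}$ always mines $coin_B$, and all other miners are infinitesimal. Each of them chooses among the payoffs $U_{\mathcal A}$, $U_{\mathcal B}$ and $U_{\mathcal F}-c$. Here $c\ge0$ is the cost of automation as a fraction of revenue. A state $(r_{\mathcal F},r_{\mathcal B})$ is an *equilibrium* if every option used outside the faction has maximal payoff.

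**Theorem VII.2.** *Let $0\le c_{\rm stick}\le K$, $T\ge100$ and $\sigma'=\sigma\big(1+\frac1{8T}\big)$.*

*(a) If $c>0$, the real-time exponential rule with $g=\sigma$ has an equilibrium, and every equilibrium satisfies*
$$r_{\mathcal F}\le K\sigma'/c,\qquad r_{\mathcal B}\ge K(1-\sigma'/c).$$

*(b) If $c\le\sigma/17$, then under any rule, every equilibrium with $\mathbb EN_T\le1.01\,T$ has $r_{\mathcal B}=c_{\rm stick}$.*

Both theorems are proved in Appendix D. Part (b) confirms the warning of [1] for all rules in our model when automation is nearly free. Part (a) shows where the warning stops. If $c>\sigma'$ and $c_{\rm stick}<K(1-\sigma'/c)$, a change of difficulty rule alone removes every equilibrium in which only the faction is loyal.

## VIII. Discussion

### A. Going below the bound

In this model, a coin cannot guarantee a gap below $\sigma$ by processing its block times more cleverly. It would have to leave Assumption 3, for example by reading a price feed or changing how rewards are paid.

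### B. Limitations

We do not model timestamp manipulation, which matters especially for real-time rules [3], [5]. We also omit block withholding, the adjustment of $coin_A$, and large price moves.

The exact values are worst-case values over all switching strategies. For myopic automatic miners we give bounds but not exact constants. The best achievable outcome for $\sigma/17<c\le\sigma'$ remains open.

## IX. Conclusion

In a first-order model with a Brownian price, we found the smallest loyalty gap that a rule based on block times can guarantee. It is the price volatility times a factor that measures how irregular the miners can make the intervals between updates, and the factor is 1 for real-time rules. Tuned exponential adjustment is optimal at every update frequency. When miners automate at a cost, the survival of voluntary loyal miners depends on how that cost compares with the volatility over one block interval.

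## Appendix A. Proof of Theorem V.1

We use two standard facts here and below.

- If a point process has intensity in an interval, then so does its intensity given its own history, which is a conditional expectation. Hence period laws can be described by hazard rates in $[\ell,L]$, and mixtures of period laws are period laws.
- From any stopping time, the wait for $j$ more blocks is stochastically at most a Gamma variable with shape $j$ and rate $\ell$. This supplies all the moments needed for optional stopping.

**Class 0.** Let $Z_t=X_t-g(N_t-t)$, so that $R_t=Z_{t-}$. Itô's formula gives
$$d(Z_t^2)=2R_t\,(dX_t-g\,dN_t+g\,dt)+\sigma^2dt+g^2dN_t .$$
Take expectations at $H=S_n$ or $H=T$. Since $\mathbb EZ_H^2\ge(\mathbb EZ_H)^2=g^2(\mathbb EH-\mathbb EN_H)^2$, we obtain
$$2g\,\Delta(H)\le\sigma^2\,\mathbb EH+g^2\,\mathbb EN_H-g^2(\mathbb EH-\mathbb EN_H)^2.\tag{3}$$
For $H=S_n$, put $d=\mathbb ES_n-n$. The right side equals $(\sigma^2+g^2)n+\sigma^2d-g^2d^2$. The last two terms are bounded above uniformly in $d$, which proves the claim.

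For $H=T$, inequality (3) holds for all $0\le\ell\le L$. With $g=\sigma$ and $e=\mathbb EN_T-T$, it gives
$$\Delta(T)\le\sigma\Big(T+\frac{e-e^2}2\Big)\le\sigma\Big(T+\frac18\Big).\tag{4}$$

**Class $m\ge1$.** Put
$$t_j=S_{jm},\qquad\tau_j=t_{j+1}-t_j,\qquad Z_j=X_{t_j}-g(jm-t_j),\qquad Y_j=Z_j+X_{t_{j+1}}-X_{t_j}.$$
On $(t_j,t_{j+1}]$, the process $R$ is a martingale that runs from $Z_j$ to $Y_j$. By optional stopping, we may replace it by its final value $Y_j$ in both terms of (1). The period therefore contributes $\mathbb E[Y_j(m-\tau_j)]$ to $n\Gamma_n$.

We have $Z_{j+1}=Y_j-g(m-\tau_j)$ and $\mathbb EY_j^2=\mathbb EZ_j^2+\sigma^2\mathbb E\tau_j$. Squaring the first identity and summing over $j<n/m$ gives
$$2gn\Gamma_n=\sigma^2\,\mathbb ES_n+g^2\sum_j\mathbb E(\tau_j-m)^2-\mathbb EZ_{n/m}^2.\tag{5}$$

Consider the pairs $\big(\mathbb ES_m-m,\ \mathbb E(S_m-m)^2\big)$ over all period laws. They form a bounded convex set. The first coordinate takes both signs, because $\ell<1<L$. The upper envelope of this set is concave and equals $V_m$ at the interior point 0, so it has a finite supergradient $\beta$ there. Each period under any strategy has a period law. Hence
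$$\mathbb E(\tau_j-m)^2\le V_m+\beta(\mathbb E\tau_j-m).$$
With $d=\mathbb ES_n-n$, we also have $\mathbb EZ_{n/m}=gd$. Thus (5) yields
$$2gn\Gamma_n\le(\sigma^2+g^2\gamma_m^2)\,n+(\sigma^2+g^2\beta)\,d-g^2d^2 .$$
The last two terms are again bounded above uniformly in $d$. ∎

## Appendix B. Proof of Theorem V.2

**First step: a period law with slack.** Let $m\ge1$. We find a period law $P$ with mean duration $m$, variance $v>0$ arbitrarily close to $V_m$, and hazard rates in some interval $[\ell',L']\subset(\ell,L)$.

Start with a law of mean $m$ whose variance is close to $V_m$. Replace its hazard rate $h$ by $(1-\eta)h+\eta$. The two processes can be coupled to agree except with probability at most $\eta Lm/\ell$. By Gamma domination, the first two moments of the duration converge as $\eta\to0$.

To restore the mean exactly, mix in the constant rate $(1+\ell)/2$ or $(1+L)/2$. The required weight tends to zero with $\eta$. A small $\eta$ therefore gives the desired $P$.

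For class 0, let $P$ be the law of one exponential interval of rate 1, and read $m=v=1$ in the rest of the proof.

**Second step: conditioning needs little power.** A *batch* consists of $M$ periods. Let $Q$ be the law of a batch whose periods are independent with law $P$, and let $W$ be its duration.

Let $\zeta$ be an independent variable with density $\varphi(z)=e^{-|z|/b}/(2b)$, where $b>1/\ell$. The law of the batch conditioned on $W+\zeta=x$ is
$$Q_x(d\omega)\ \propto\ \varphi(x-W(\omega))\,Q(d\omega).$$

*Claim. There is a $b$, independent of $M$ and $x$, for which $Q_x$ has hazard rates in $[\ell,L]$.*

Fix a history before time $t$, and let $h$ be the hazard rate of $Q$ there. By Bayes' rule, the hazard rate of $Q_x$ is
$$h\cdot\frac{\mathbb E_Q[\varphi(x-W)\mid\text{history, a block at }t]}{\mathbb E_Q[\varphi(x-W)\mid\text{history, no block at }t]}.\tag{6}$$
Write $W=t+U+W'$. Here $U\ge0$ is the time left in the period that was in progress just before $t$, and $W'$ is the total duration of the later periods. Under either condition in (6), $W'$ has the same law and is independent of $U$.

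Put $\psi(s)=\mathbb E\,\varphi(x-s-W')$. Since $\ln\varphi$ is $(1/b)$-Lipschitz,
$$e^{-U/b}\,\psi(t)\le\psi(t+U)\le e^{U/b}\,\psi(t).$$
Under either condition, $U$ is stochastically at most a Gamma variable with shape $m$ and rate $\ell$. Both expectations in (6) therefore lie between
$$\psi(t)\Big(1+\frac1{b\ell}\Big)^{-m}\quad\text{and}\quad\psi(t)\Big(1-\frac1{b\ell}\Big)^{-m}.$$
Their ratio tends to 1 as $b\to\infty$, uniformly in $M$, $x$ and the history. Since $h\in[\ell',L']$, the claim follows. Fix such a $b$.

**Third step: the strategy.** Let $F$ be the distribution function of $W+\zeta$, which is continuous and strictly increasing. Let $\Phi$ be the standard normal distribution function.

The miners produce batch 1 with the hazard rates of $Q$. When batch $j$ ends, with duration $W_j$, they compute
$$\xi_j=\frac{\text{change of }X\text{ during batch }j}{\sigma\sqrt{W_j}},\qquad x_j=F^{-1}(\Phi(-\xi_j)).$$
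They produce batch $j+1$ with the hazard rates of $Q_{x_j}$. By the claim, this is a valid strategy.

Let $A_j$ be the vector of block intervals in batch $j$. During that batch, the strategy ignores new price moves. Those moves therefore form a Brownian motion independent of $A_j$ and of the earlier history. In particular, $\xi_j$ is standard normal and independent of both.

It follows that $x_j$ has distribution $F$. Hence $(A_{j+1},x_j)$ has the same law as a $Q$-batch together with its noisy duration $W+\zeta$. It also follows that
$$A_1,\quad(\xi_1,A_2),\quad(\xi_2,A_3),\quad\dots\quad\text{are independent.}\tag{7}$$
Thus all the periods are independent with law $P$, and they are independent of the rule's seed. In particular, $\mathbb ES_n=n$.

**Fourth step: the rule drops out.** Substitute $R=X-y$ in (1).

A rule of class $m\ge1$ chooses one value $y$ for a period, using only earlier periods and its seed. If the period has duration $\tau$, independence gives $\mathbb E[y(m-\tau)]=0$.

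In class 0, the process $N$ is Poisson of rate 1 with respect to its own history and the seed. Since $y$ is predictable from these, $\mathbb E\int_0^{S_n}y_t\,(dN_t-dt)=0$.

In both cases we may replace $R$ by $X$ in (1).

**Fifth step: the gap.** Price moves inside a batch are centered and independent of its block times, so they contribute zero. The log price at the start of batch $j+1$ is $\sigma\sum_{i\le j}\sqrt{W_i}\,\xi_i$. That batch therefore contributes
$$\sigma\sum_{i\le j}\mathbb E\big[\sqrt{W_i}\,\xi_i\,(mM-W_{j+1})\big]$$
to $n\Gamma_n$. By (7), the terms with $i<j$ vanish, and $W_j$ is independent of $(\xi_j,W_{j+1})$. The same calculation shows that a final incomplete batch contributes an amount bounded uniformly in $n$. Hence
$$\lim_{n\to\infty}\Gamma_n=\frac{\sigma\,\mathbb E\sqrt W}{mM}\;\mathbb E[\xi_1(mM-W_2)].\tag{8}$$

Now let $M\to\infty$ with $P$ and $b$ fixed. The law of large numbers and uniform integrability give $\mathbb E\sqrt W=(1+o(1))\sqrt{mM}$.

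By the central limit theorem, $(W+\zeta-mM)/\sqrt{Mv}$ converges in law to a standard normal variable. Its second moment tends to 1. Its quantile function therefore converges to $\Phi^{-1}$ in $L^2(0,1)$. In terms of our coupling,
$$\mathbb E\Big(\frac{mM-x_1}{\sqrt{Mv}}-\xi_1\Big)^2\to0 .$$
Also, $x_1-W_2$ has the law of $\zeta$, so $|\mathbb E[\xi_1(x_1-W_2)]|\le\sqrt2\,b$. Consequently
$$\mathbb E[\xi_1(mM-W_2)]=(1+o(1))\sqrt{Mv}.$$
The right side of (8) thus tends to $\sigma\sqrt{v/m}$. In class 0 this equals $\sigma$. In class $m\ge1$ it is arbitrarily close to $\sigma\gamma_m$, by the first step. Taking $M$ large completes the proof. ∎

## Appendix C. Proof of Theorem V.4

**The case $m=1$.** Let $q=(L-1)/(L-\ell)$, and define $a>0$ by $e^{-La}=q\ell$. Let $G_*$ be the survival function whose hazard rate is $L$ before time $a$ and $\ell$ afterwards. Its mean is $(1-q\ell)/L+q=1$.

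Let $G$ be any survival function with mean 1 and hazard rates in $[\ell,L]$. On $[0,a]$ we have $G\ge G_*$. After $a$, the ratio $G/G_*$ is nonincreasing. Since the integrals of $G$ and $G_*$ agree, there is a $t_0$ with $(t-t_0)(G(t)-G_*(t))\le0$ for all $t$. Integrating gives $\int tG\le\int tG_*$.

So $G_*$ maximizes the second moment, and $V_1=2\int tG_*-1$. Direct integration gives
$$\int_0^\infty tG_*(t)\,dt=\frac{1-q\ell}{L^2}+\frac q\ell+aq\ell\Big(\frac1\ell-\frac1L\Big)=1+\theta+\frac{L-1}{L^2}\ln\frac1{q\ell},$$
which proves the formula.

**General $m$.** For the lower bound, mix the constant rates $\ell$ and $L$ so that $\mathbb ES_m=m$. The conditional mean of $S_m$ then has variance $(m/\ell-m)(m-m/L)=m^2\theta$. Hence $V_m\ge m^2\theta$.

For the upper bound we adapt the argument of [19]. Take a period law with mean $m$ and variance $v$, and put $\Lambda=\int_0^{S_m}\lambda_t\,dt$. Stopping the martingale $N_t-\int_0^t\lambda_s\,ds$ at $S_m$ shows that $\Lambda$ has mean $m$ and variance $m$. Thus $\mathbb E[S_m\Lambda]\le m^2+\sqrt{mv}$ and $\mathbb E\Lambda^2\ge m^2$.

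Since $\Lambda/L\le S_m\le\Lambda/\ell$, we have $(\Lambda/\ell-S_m)(S_m-\Lambda/L)\ge0$. Taking expectations gives
$$v\le m^2\theta+\Big(\frac1\ell+\frac1L\Big)\sqrt{mv}.$$
Solving this quadratic inequality yields $\sqrt{v/m}\le\sqrt{m\theta}+1/\ell+1/L$. ∎

## Appendix D. Proofs of Theorems VII.1 and VII.2

Let $\bar m=\max(m,1)$, and define
$$q_T=\frac1T\int_0^T\Pr(R_t\le0)\,dt,\qquad\nu=\frac{1+\mathbb EN_T/\bar m}{T}.$$

**Lemma D.1.** *For every state, every rule of class $m$ and every $h>0$,*
$$U_{\mathcal F}-U_{\mathcal B}\ge\sigma\sqrt{\pi h/2}\;(q_T-h\nu)_+^2,\qquad U_{\mathcal F}-U_{\mathcal A}\ge\sigma\sqrt{\pi h/2}\;(1-q_T-h\nu)_+^2 .$$

*Proof.* Call time 0 and every $\bar m$-th block an *update*. Let $E_t$ be the event that $R_t\le0$ and there is no update in $(t-h,t]$. Each update excludes an interval of length $h$. The average of $\Pr(E_t)$ over $[0,T]$ is therefore at least $q_T-h\nu$.

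On $E_t$, the value $y_t$ equals a quantity determined at time $t-h$. Given the history at that time, $X_t$ has density at most $1/s$, where $s=\sigma\sqrt{2\pi h}$. Hence $\Pr(E_t,\ R_t^-\le z)\le z/s$, and
$$\mathbb ER_t^-\ge\int_0^\infty\big(\Pr(E_t)-z/s\big)_+\,dz=\frac s2\Pr(E_t)^2 .$$
Average over $t$ and apply Jensen's inequality to get the first bound. The second follows in the same way from the event $R_t>0$. ∎

**Proof of Theorem VII.1.** Under automatic mining, $\mathbb EN_T/T=L-(L-\ell)q_T$. Hence $q_T\to q$ and $\nu\to1/\bar m$. Lemma D.1 with $h=q\bar m/5$ gives the first bound, because $\frac{16}{25}\sqrt{\pi/10}>0.35$.

Now let $m\ge1$. Put $z_t=-R_t$ and $w=\sigma/\sqrt{2\ell}$, and define
$$u(z)=\frac{z-w+we^{-z/w}}{\ell}\quad(z>0),\qquad u(z)=0\quad(z\le0).$$
The function $u$ is continuously differentiable, its derivative is bounded and Lipschitz, and $0\le u(z)\le z^+/\ell$. The block rate is $\ell$ when $z>0$, so for $z\ne0$,
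$$\frac{\sigma^2}2u''(z)-\lambda u(z)=-(z-w)\mathbf 1_{z>0}.$$

Between blocks, $z_t$ is a Brownian motion, and in particular it spends zero time at 0. At a block, $u(z_t)$ is replaced by a nonnegative value, so its jump is at least $-u(z_t)$. Itô's formula therefore gives
$$\mathbb Eu(z_T)\ge-\mathbb E\int_0^T(z_t-w)\mathbf 1_{z_t>0}\,dt .$$
Let $I(T)=\mathbb E\int_0^Tz_t^+\,dt=T(U_{\mathcal F}-U_{\mathcal B})$. Since $u(z)\le z^+/\ell$, we obtain $I'(T)/\ell+I(T)\ge wq_TT$ for almost every $T$. Multiplying by $\ell e^{\ell T}$ and integrating gives $I(T)\ge(wq-o(1))T$. This is the second bound.

Finally, consider the real-time exponential rule with $g=\sigma$. Both terms on the right of (2) are nonnegative. So (4) forces $\mathbb EN_T-T=O(\sqrt T)$, and it gives $(1-\ell)(U_{\mathcal F}-U_{\mathcal B})\le\sigma\big(1+\frac1{8T}\big)$. ∎

**Proof of Theorem VII.2(a).** The processes for two states can be coupled to agree on $[0,T]$ except with probability at most $T\max(|\ell_1-\ell_2|,|L_1-L_2|)$. The second moments of $R_t$ are uniformly bounded on $[0,T]$. The payoffs are therefore continuous in the state, and Kakutani's theorem gives an equilibrium.

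Consider any equilibrium. Under this rule, $\mathbb ER_t=\sigma\,\mathbb E\int_0^t(1-\lambda_s)\,ds$.

- If $L<1$, then $U_{\mathcal B}>U_{\mathcal A}$, so nobody mines only $coin_A$. This gives $L=1/K>1$, a contradiction.
- If $\ell>1$, then $U_{\mathcal B}<U_{\mathcal A}$, so $r_{\mathcal B}=c_{\rm stick}\le K$, again a contradiction.

Hence $\ell\le1\le L$. If $r_{\mathcal F}>0$, both payoff differences in (2) are at least $c$, and (4) gives $(L-\ell)c\le\sigma'$. This inequality is trivial if $r_{\mathcal F}=0$. Therefore $r_{\mathcal F}\le K\sigma'/c$, and $r_{\mathcal B}\ge K-r_{\mathcal F}\ge K(1-\sigma'/c)$. ∎

**Proof of Theorem VII.2(b).** Every rule is in class 0, and the hypotheses give $\nu\le1.02$. We apply Lemma D.1 with $h=1/10$, noting that
$$\sqrt{\pi/20}\;(0.495-0.102)^2>1/17 .$$
Suppose that $r_{\mathcal B}>c_{\rm stick}$. Then $U_{\mathcal F}-U_{\mathcal B}\le c\le\sigma/17$, so the first bound of the lemma forces $q_T<0.495$.

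Since $L(1-q_T)\le\mathbb EN_T/T\le1.01$, we get $L<2\le1/K$. Some miners therefore mine only $coin_A$, which requires $U_{\mathcal F}-U_{\mathcal A}\le c$. But $1-q_T>0.495$, so the second bound of the lemma gives $U_{\mathcal F}-U_{\mathcal A}>\sigma/17\ge c$. This is a contradiction. ∎
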